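# How Far Can Sharing Go? A Depth Threshold for Truthful and Stable Stack Mechanisms on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In house exchange on a social network, agents join only by invitation. The Leave and Share (LS) mechanism of Yang et al. makes inviting a dominant strategy and is stable against cliques, but its authors left open how efficient such a mechanism can be. We study this question under uniformly random preferences, for mechanisms that are truthful and stable on all networks and are not told the population. Our main result concerns *stack mechanisms*, which build trading cycles as LS does but may choose the agents' options by any adaptive rule. On every tree with $n$ agents and depth $d\ge3$, every such mechanism has expected average rank $\Omega(d^2/n)$ for almost every naming of the agents. A simple stack mechanism attains $O(d\log(2n/d))$. Hence stack mechanisms can asymptotically match the gain of Top Trading Cycle on a sequence of trees if and only if $d=o(n)$. We also prove that every deterministic, individually rational and stable mechanism that is strongly group truthful, whatever its form, has expected average rank $\Omega(n)$ on every network of bounded average degree.

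## 1 Introduction

Many exchange markets grow by word of mouth. The organizer knows few participants, and the others arrive only if their neighbors invite them. Since a newcomer may compete with her inviter, the classical Top Trading Cycle (TTC) mechanism gives agents a reason to keep the market small [Kawasaki et al., 2021].

The usual remedy is to restrict the items that an agent may ask for. Yang et al. [2022] start from trade between neighbors and relax this restriction by letting matched agents pass on their connections. Their mechanism, Leave and Share (LS), is incentive compatible (IC), individually rational (IR) and stable against coalitions of mutual neighbors (Stable-CC). They compare it with TTC by simulating the average gain in rank. They also note that the space of possible restrictions is too large to search, and they ask which optimality is attainable.

To see the difficulty, let A, B and C form a line, with A starting the market. If A may swap with C, then B, who wants A's item, may prefer to leave C out. A natural repair is to satisfy B first through another long-range exchange. One might hope that a good schedule of such exchanges would give almost everyone a wide choice in a large market.

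We show that no schedule achieves this on a deep tree. We consider all mechanisms that find cycles with a stack, as LS does. The starting agents and the options offered may depend arbitrarily on the reported network and on all earlier answers. Our contributions are as follows. Preferences are uniformly random, and mechanisms must keep their properties on all networks without being told the population.

- We prove that every IC and Stable-CC stack mechanism has expected average rank $\Omega(d^2/n)$ on **every** tree of depth $d\ge3$, for almost every naming of the agents. On a line this is $\Omega(n)$, whereas TTC gives about $\ln n$.
- We show that depth is the only obstacle. A simple variant of LS has average rank $o(n)$ on all networks of depth $o(n)$. This determines exactly the trees on which stack mechanisms can be asymptotically optimal.
- For arbitrary deterministic IR and Stable-CC mechanisms, we prove that resistance to coalitions forces every trader other than the initiator to give to, or receive from, a neighbor. The average rank is then $\Omega(n)$ even on shallow trees.

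We do not know whether the first bound holds for all IC, IR and Stable-CC mechanisms.

### 1.1 Related Work

Invitation incentives were introduced for auctions by Li et al. [2017]. For house exchange, Kawasaki et al. [2021] and Yang et al. [2022] showed that IC and IR rule out Pareto optimality. Zhang and Tang [2023] proposed another variant of TTC on trees. Song et al. [2025] studied optimality restricted to cliques and proposed Connected Trading Cycles. These last two mechanisms are not given in stack form, and our first bound makes no claim about them. The impossibility proofs in this literature exhibit particular small profiles, so they leave open whether the loss vanishes in large random markets. Our Lemma 5 extends the hiding argument behind those examples, and Lemma 6 uses the truncation technique of Ma [1994].

Without a network, TTC [Shapley and Scarf, 1974] is strategy-proof [Roth, 1982] and group strategy-proof [Bird, 1984; Pápai, 2000]. Frieze and Pittel [1995] analyzed it under random preferences, and Knuth [1996] showed that its expected sum of ranks is $(n+1)H_n-n$, where $H_n$ is the harmonic number. Kumar et al. [2022] used this to measure the gain from merging markets.

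## 2 The Model

A network is a finite connected undirected graph $G=(N,E)$ with an initiator $s\in N$. Its $n$ agents are named by positive integers, and its *depth* $d$ is the largest distance from $s$. Agent $i$ owns an item $h_i$. She has a strict preference $\succ_i$ and a neighbor set $r_i$, and she reports a preference and a subset $r_i'\subseteq r_i$. An agent is *qualified* if reported arcs lead to her from $s$.

A mechanism $\pi$ receives $s$, the reported graph on the qualified agents, and their rankings of each other's items. It reallocates these items, and unqualified agents keep their own. This is the model of Yang et al. [2022] with one initiator and an open population: the mechanism is not told $N$, and it is defined for every finite set of names. Mechanisms are deterministic unless we speak of lotteries.

**Definition 1 (IR and IC).** A mechanism is *IR* if a truthful agent never receives an item worse than her own. It is *IC* if no agent can obtain a better item by misreporting. Both are required for every network and all reports of the others.

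**Definition 2 (Stable-CC).** A set of agents *blocks* an allocation if they can redistribute their endowments so that all are weakly better off and one is strictly better off. A mechanism is *Stable-CC* if no clique blocks its allocation under truthful reports.

Stable-CC also applies after a misreport if the reported graph on the qualified agents is symmetric, since the input is then truthful for another network.

We say that $i$ *takes* $j$ if she receives $h_j$, and that she *trades* if $j\neq i$. An allocation splits into *trading cycles*, including cycles of length one. The agent whom $i$ takes is her *successor*, and a *segment* is a set of consecutive members of a cycle.

The *list* of $i$ consists of the owners of the items that she prefers to $h_i$, best first. We write it as $i:(j_1,\dots,j_k)$. The *list graph* has an arc $i\to j$ when $i$ lists $j$. Under IR, all trades follow cycles of this graph. The next fact is immediate from IC.

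**Lemma 1.** *Let $\pi$ be IC and fix the reports of the other agents. If $i$ takes $j$ under some report, then she takes $j$ whenever she reports all her neighbors and ranks $h_j$ first.*

**Definition 3 (Average Rank).** Let preferences be independent and uniformly random, and let reports be truthful. Then $R(\pi,G)$ is the expected average rank of the assigned items, where rank 1 is best. We write $R^*(\pi,G)$ for its supremum over all namings of the vertices of $G$.

The index $D$ of Yang et al. is the average number of positions that agents gain. Its expectation is $(n+1)/2-R$. Thus a mechanism obtains a $1-o(1)$ fraction of the expected gain of TTC exactly when $R=o(n)$. We call this *asymptotic optimality*.

The next lemma rests on the standard description of IC mechanisms by menus [Hammond, 1979].

**Lemma 2.** *Let $\pi$ be IC. For each $i$, let $B_i$ be a set of at most $k$ agents that depends only on the preferences of the others. The expected number of agents $i$ who take a member of $B_i$ is at most $2kR(\pi,G)$.*

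*Proof.* Fix the preferences of the others. Let the *menu* $M_i$ be the set of items that $i$ can obtain by varying her ranking. By IC she receives her favorite item in $M_i$. This item is uniform in $M_i$, and its expected rank is
$$\frac{n+1}{|M_i|+1}\ge\frac{n}{2|M_i|}.$$
She takes a member of $B_i$ with probability at most $k/|M_i|$, which is at most $2k/n$ times her expected rank. Take expectations and sum over $i$. ∎

## 3 Impossibility Results

Table 1 summarizes our bounds. This section proves the first two.

| Mechanism (IC, IR and Stable-CC) | Network | Bound |
|---|---|---|
| Any stack mechanism | Any tree | $R^*\ge\lfloor d/3\rfloor^2/(80n)$ |
| Any group IC mechanism | Average degree $\Delta$ | $R\ge (n-2)/(32\Delta+8)$ |
| Share by Levels | Any network | $R\le2(d+1)\left(1+\ln\frac n{d+1}\right)$ |

*Table 1: Bounds on the expected average rank.*

**Definition 4 (Stack Mechanism).** A stack mechanism repeats the following steps until all qualified agents have left.

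1. If the stack is empty, choose a remaining agent and push her.
2. Offer the top agent $i$ a set of remaining agents that contains $i$. She *answers* with the member $j$ whose item she ranks highest.
3. If $j$ is not on the stack, push $j$. Otherwise the agents from $j$ up to $i$ form a cycle. Each of them takes her latest answer and leaves.

The choices in steps 1 and 2 are arbitrary functions of the reported graph and of all earlier answers.

Stack mechanisms are IR and depend on preferences only through the lists. LS is a stack mechanism for each tie-breaking order. So is TTC with any fixed restriction on whom each agent may point to, because its outcome does not depend on the order in which cycles are removed. This covers Swap With Neighbors and Swap With Children as defined by Yang et al.

**Theorem 1 (Impossibility for Deep Trees).** *Let $\pi$ be an IC and Stable-CC stack mechanism, and let $T$ be a tree with $n$ agents and depth $d$. Then*
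$$R(\pi,T)\ge\frac{\lfloor d/3\rfloor^2}{80n}$$
*for a fraction of the namings of $T$ from $\{1,\dots,U\}$ that tends to 1 as $U\to\infty$. The same bound holds for $R^*$ under any lottery over such mechanisms.*

We first derive two restrictions on the shape of trading cycles, Lemmas 7 and 9, which hold at every preference profile. We then show that they force many agents to choose from small sets. Through Section 3.4, $\pi$ is an IC and Stable-CC stack mechanism unless stated otherwise.

### 3.1 Plays and Guards

A *play* on a network is a complete run in which all neighbors are reported and each answer is an arbitrary member of the offer. The *record* of a play is the profile in which each agent lists her answers, other than herself, in the order she gave them.

**Lemma 3.** *For every play of any stack mechanism:*

*(a) The record reproduces the play. This remains true if we append entries to the list of an agent who trades. It also remains true if we append, to the list of an agent who does not trade, an agent outside her last offer.*

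*(b) Every closed walk in the list graph of the record goes around a single trading cycle of the play.*

*(c) At most one arc of this graph enters each trading cycle from outside.*

*Proof.* An agent is asked again only after her previous answer has left. So at each question the earlier entries of her list are gone, and the recorded answer is her best option. The permitted new entries do not change this, which proves (a).

Her last answer is her successor, and all her other answers leave strictly before she does. This proves (b).

Finally, each answer either closes a cycle or pushes an agent. The only answer that can enter a cycle from outside is the one that pushes its lowest member on the stack. This proves (c). ∎

**Lemma 4.** *A stack mechanism is Stable-CC if and only if, in every play, every offer contains all remaining neighbors of the agent asked.*

*Proof.* Suppose that an offer to $i$ omits a remaining neighbor $j$. From this question on, let every agent answer herself. Then neither $i$ nor $j$ trades, and $i$ leaves before the last question to $j$. In the record, append each of them to the other's list if she is absent from it. By Lemma 3(a) the play is unchanged, and $\{i,j\}$ blocks.

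Conversely, suppose that the condition holds and a clique blocks. Its redistribution has a cycle in which someone strictly gains. Along this cycle, each agent receives the item of someone who leaves no later than she does. If she strictly gains, that person leaves strictly earlier, since otherwise the person would have been in her last offer. This is impossible around a cycle. ∎

We say that $w$ *guards* $b\ne w$ if every path from $s$ to $b$ passes through $w$.

**Lemma 5.** *In a play on any network, let $C$ be a trading cycle. Suppose that $w\notin C$ guards a member of $C$ and has a neighbor $q\in C$ whom she does not guard. Then $w$ leaves before $C$. In particular, if the play arises from a profile in which $w$ lists $q$, then $w$ trades.*

*Proof.* Suppose that $w$ remains when $C$ leaves. From then on, let every agent answer herself, so that $w$ does not trade. In the record of this play, append $w$ to the list of $q$, and append $q$ to the list of $w$ if absent. By Lemma 3(a), $w$ still keeps $h_w$.

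Now let $w$ hide the neighbors she guards. Exactly the agents she guards become unqualified, and the remaining reported graph is symmetric. Suppose that $w$ still keeps $h_w$. Then no trade uses an appended arc, so by Lemma 3(b), $q$ can trade only along $C$. But $C$ has lost a member. Hence $q$ keeps $h_q$, and $\{q,w\}$ blocks. It follows that $w$ trades after hiding, which contradicts IC.

For the last claim, $q$ remains when $w$ is last asked. By Lemma 4 she is offered $q$, so she does not answer herself. ∎

### 3.2 The Shape of One Cycle

**Lemma 6.** *Let $\pi$ be any IC, IR and Stable-CC mechanism, and let $C$ trade at a truthful profile. Let $A=(a,x,\dots,c)$ be a proper segment of $C$ with at least three members, where $a$ and $c$ are neighbors, and let $z$ be the successor of $c$. Suppose that each member of $C$ lists only her successor, except that members outside $A$ may also list $a$. If two lists are changed to $a:(x,c)$ and $c:(a,z)$, then $A$ becomes a trading cycle.*

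*Proof.* First consider $a:(x)$ and $c:(a,z)$. Agent $c$ can secure $h_z$, so she takes $a$ or $z$. If she takes $z$, following the lists along $C$ shows that someone takes $a$. In both cases $a$ trades, so she takes $x$. By Lemma 1, she also takes $x$ under $a:(x,c)$ and $c:(a,z)$.

Next consider $a:(x,c)$ and $c:(a)$. If $c$ keeps $h_c$, then $a$ can take neither $x$ nor $c$, and $\{a,c\}$ blocks. So $c$ takes $a$. By Lemma 1, she also takes $a$ under $a:(x,c)$ and $c:(a,z)$.

At this last profile, $a$ takes $x$ and $c$ takes $a$. The other members of $A$ must then take their successors. ∎

For an agent $w$ of a tree $T$ rooted at $s$, let $T_w$ consist of $w$ and her descendants.

**Lemma 7.** *In every play on $T$, if $C$ is the trading cycle of $w$, then $C\cap T_w$ is a segment of $C$.*

*Proof.* Otherwise some maximal segment inside $T_w$ avoids $w$. Let $a$ precede it and let $c$ follow it. Both lie outside $T_w$. The segment $A$ from $a$ to $c$ avoids $w$, has at least three members, and contains an agent guarded by $w$.

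Start from the record, and let the members of $C$, one at a time, shorten their lists to their successors. Each keeps her successor by Lemma 1, so $C$ continues to trade by Lemma 3(b).

Add the edges $ac$ and $aw$ if they are absent, and let $a$, $c$ and $w$ report their new neighbors one at a time. Then let $w$ append $a$ to her list if absent. At each step the agent who changes her report keeps her successor, by Lemma 1. The other members list only their successors, so all of $C$ trades.

Lemma 6 now gives a profile at which $A$ is a trading cycle. At this profile $w$ cannot trade, since every route from her in the list graph leads to $a$, whose item goes to $c$. However, $w$ lists her neighbor $a$, does not guard $a$, and still guards a member of $A$. This contradicts Lemma 5. ∎

### 3.3 The Shape of Two Adjacent Cycles

The next argument attaches a second copy of a subtree. We need the mechanism to treat the copy like the original, although we assume no anonymity.

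Call two namings of $T$ *equivalent* if $\pi$ produces the same allocation on the vertices at every preference profile. Call a naming *generic* if, for each $w\ne s$, there is an equivalent naming that agrees with it outside $T_w$ and uses only new names inside $T_w$.

**Lemma 8.** *The fraction of namings from $\{1,\dots,U\}$ that are not generic tends to 0 as $U\to\infty$, uniformly in $\pi$.*

*Proof.* There are at most $K=(n!)^{(n!)^n}$ equivalence classes. Fix $w$ and the names outside $T_w$. If one completion of this naming fails the condition at $w$, then every equivalent completion shares a name with it inside $T_w$. Such completions form a fraction at most $n^2/(U-n)$. Summing over classes and over $w$ gives the bound $Kn^3/(U-n)$. ∎

**Lemma 9.** *Let the naming of $T$ be generic, and let $q$ be the parent of $w$. If a play puts them in different trading cycles $C_q$ and $C_w$, then $C_q\cap T_w=\emptyset$ or $C_w\subseteq T_w$.*

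*Proof.* Put $X=T_w$, and suppose that both cycles have members inside and outside $X$. Then $w$ trades, and by Lemma 5, $C_w$ leaves before $C_q$.

**Step 1: removing alternative trades.** We construct a profile $P$ on $T$ with three properties:

- $C_q$ trades, and its members list only their successors.
- $w$ lists $q$.
- Every closed walk in the list graph goes around one trading cycle of the original play.

Start from the record and append $q$ to the list of $w$. This preserves the play. By Lemma 3(b) and (c), all paths from $C_q$ to $C_w$ in the record leave $C_q$ through the same arc. Let $a$ be its tail, or any member of $C_q$ if there is no such path.

Let $a$ shorten her list to her successor. There is now no path from $q$ to $w$, so the appended arc lies on no closed walk. By Lemma 1, $a$ keeps her successor, and therefore $C_q$ trades. The other members of $C_q$ then shorten their lists in turn, with the same conclusion. This gives $P$.

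**Step 2: doubling the subtree.** Attach to $q$ a copy $\bar X$ of $X$, using the new names of an equivalent naming. Write $\bar j$ for the copy of $j\in X$. Agents in $X$ keep their lists from $P$. Their copies have the same lists, with each $j\in X$ replaced by $\bar j$. Every other agent replaces each entry $j\in X$ by the two entries $j,\bar j$.

Choose $p\in C_q\setminus X$ whose successor $x$ lies in $X$. Her list is $(x,\bar x)$. Let $u$ be the first agent outside $X$ met when $C_w$ is traced backward from $w$, and let $y\in X$ be her successor. We make one exception to the order above: $u$ ranks $\bar y$ just above $y$. Note that $u\neq p$.

Identifying each copy with its original maps the new list graph into that of $P$. Hence every nontrivial trading cycle maps to a walk around one of the original cycles.

If $q$ hides $\bar w$, the input is $P$. If she hides $w$, the input is the copy of $P$ under the equivalent naming. She trades in both cases. By IC, she therefore trades in the doubled tree as long as at least one of these two inputs is left intact. Her cycle then goes around $C_q$, so $p$ trades as well.

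**Step 3: the two cycles use the same copy.** We claim the following, also after entries are deleted from the lists of $p$ and $u$:

> If $p$ takes $x$, then $u$ takes $y$. If $p$ takes $\bar x$, then $u$ takes $\bar y$.

Suppose that $p$ takes $x$. Her cycle contains $q$ and $x$ but not $w$, and $w$ guards $x$. Since $w$ lists $q$, Lemma 5 shows that $w$ trades. The cycle of $w$ goes around $C_w$. No agent of $\bar X$ lists an agent of $X$, so this cycle, traced backward from $w$, stays in $X$ until it reaches $u$. Thus $u$ takes $y$. The second statement is symmetric.

**Step 4: a manipulation.** If $p$ deletes $\bar x$, the input $P$ is intact, so $p$ trades and takes $x$. By Lemma 1, she also takes $x$ with her list $(x,\bar x)$. Under truthful reports, $u$ therefore takes $y$.

Now let $u$ delete $y$, with everyone else truthful. The copy of $P$ is intact, so $p$ trades. By Step 3 she cannot take $x$. She takes $\bar x$, and so $u$ takes $\bar y$. Agent $u$ has gained by misreporting, which contradicts IC. ∎

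### 3.4 Proof of Theorem 1

Fix a generic naming and assume that $m=\lfloor d/3\rfloor\ge1$. Choose a path $s=v_0,v_1,\dots,v_{3m}$, and define the disjoint *windows*
$$W_k=T_{v_{3k}}\setminus T_{v_{3k+3}},\qquad 0\le k<m.$$

Consider any preference profile, and let $t$ be the number of trading cycles. Call an edge $v_jv_{j+1}$ *split* if its ends lie in different cycles. By Lemma 9, either $v_j$ is then the last path vertex in her cycle, or $v_{j+1}$ is the first path vertex in hers. So at most $2t$ edges are split.

Suppose that no edge between $v_{3k}$ and $v_{3k+3}$ is split. These four agents then lie in one cycle $C$. By Lemma 7, $C\cap W_k$ is the difference of two nested segments, so it consists of at most two segments. It has at least three members. Hence some agent of $W_k$ takes another agent of $W_k$. This happens in at least $m-2t$ windows.

Let $\alpha$ count the agents who lie in a window of size at most $4n/m$ and take a member of that window. Let $\beta$ count the cycles of length at most $8n/m$. At most $m/4$ windows are larger, and at most $m/8$ cycles are longer. Thus $\alpha\ge 3m/4-2t$ and $t\le\beta+m/8$. At every profile we obtain
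$$\alpha+2\beta\ge m/2 .$$

Now let preferences be random. The windows are fixed, so Lemma 2 gives $\mathbb E\alpha\le 8nR/m$.

To bound $\beta$, let $B_i$ consist of the top $\lfloor8n/m\rfloor$ agents of the stack just after $i$ is pushed, or of the whole stack if it is shorter. Agent $i$ has not yet been asked, so $B_i$ depends only on the others. If she closes a cycle of length at most $8n/m$, she takes a member of $B_i$. Lemma 2 gives $\mathbb E\beta\le16nR/m$.

Together these yield $m/2\le40nR/m$, that is, $R\ge m^2/(80n)$. Lemma 8 completes the first claim. For a lottery, average over the lottery and over all namings from $\{1,\dots,U\}$, and let $U\to\infty$. The bound on $R^*$ follows because Lemma 8 is uniform in $\pi$. ∎

This proof uses only a small part of Stable-CC. It suffices that two neighbors who both keep their own items never both prefer to swap.

### 3.5 Group Incentives

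If coalitions may also misreport, we need no assumption on the form of the mechanism.

**Definition 5 (Group IC).** A mechanism is *group IC* if, on every network and whatever the others report, no coalition can misreport preferences and neighbors so that all its members are weakly better off and one is strictly better off.

Swap With Neighbors is TTC on restricted preferences, and it inherits this property from TTC. We show that every IR and Stable-CC mechanism with this property is almost as local.

**Theorem 2 (Impossibility for Group IC).** *Let $\pi$ be group IC, IR and Stable-CC. Under truthful reports, every agent $b\neq s$ who trades is a neighbor of her predecessor or of her successor. Consequently, on every network $G$ of average degree $\Delta$,*
$$R(\pi,G)\ge\frac{n-2}{32\Delta+8}.$$
*In particular, $R\ge (n-2)/72$ on every tree.*

*Proof.* We use two consequences of group IC.

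(G1) Suppose that $\pi$ produces an allocation $\mu$ on $G$. Add any agents and edges, and let every old agent rank her $\mu$-item first. Then all old agents receive these items, since otherwise they could jointly restore the old input.

(G2) If an agent changes her ranking and keeps her item, the whole allocation is unchanged. Otherwise some second agent strictly prefers one of the two allocations, and the pair can deviate to it.

Suppose that $a$ takes $b$ and $b$ takes $c$, where $b\ne s$ trades and is adjacent to neither. We may assume that their cycle is $(a,b,c)$, or $(a,b)$ with $a=c$. Indeed, if it is longer, add the edge $ac$, use (G1) to let every agent list at most her successor, and apply Lemma 6. This does not change the neighbors $y_1,\dots,y_k$ of $b$, and none of them lies in the short cycle. Call the resulting allocation $\mu$.

Add a clique of new agents $g_0,\dots,g_k$, together with the edges $ag_0$ and $y_jg_j$ for $1\le j\le k$. Each old agent lists only her successor in $\mu$, or nobody if she does not trade. Each $g_j$ lists only $g_{j+1}$, with indices modulo $k+1$. By (G1) and Stable-CC, the outcome is $\mu$ together with the cycle of new agents.

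Make the following changes, one agent at a time.

1. Agent $g_0$ puts $a$ first, and each $y_j$ puts $g_j$ first. None of these arcs lies on a cycle of the list graph. By IC and IR, the agent who changes keeps her item.
2. Agent $a$ appends $g_0$, and each $g_j$ with $j\ge1$ appends $y_j$. The agent who changes keeps her first choice by Lemma 1.

By (G2) the allocation never changes. In particular, no $y_j$ takes $g_j$.

Now let $y_1,\dots,y_k$ all hide $b$. Some $y_j$ can be reached from $s$ without $b$, and the new clique connects her to the others. So only $b$ becomes unqualified, and the remaining reported graph is symmetric.

Agents $a$ and $g_0$ now rank each other first, so they swap by Stable-CC. Then $g_k$ cannot take $g_0$. Her next choice is $y_k$, who ranks her first, so these two swap as well. Repeating this for $g_{k-1},\dots,g_1$ shows that every $y_j$ takes $g_j$. All of the $y_j$ strictly gain, a contradiction. This proves the first claim.

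Call an agent *local* if she takes herself or a neighbor. The successor of a nonlocal agent is local or is $s$, so at least $(n-1)/2$ agents are local. At most $n/4$ agents have degree above $4\Delta$. Hence at least $(n-2)/4$ agents take a member of a fixed set of size at most $4\Delta+1$. Lemma 2 gives the bound, and trees have $\Delta<2$. ∎

## 4 The Mechanism

Theorem 1 leaves room for asymptotic optimality when $d=o(n)$. This direction is much easier, and a simple variant of the sharing in LS suffices. The *level* of a qualified agent is her distance from $s$ in the reported graph.

> **Share by Levels (SL)**
>
> While qualified agents remain, run the following round.
>
> 1. Let $L$ be the set of remaining agents in the lowest level that still has any. Push the member of $L$ with the smallest name.
> 2. Follow Definition 4 until the stack is empty. Always offer the top agent $i$ the remaining members of $\{i\}\cup r_i'\cup L$.

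For example, take the tree with edges $12$, $13$ and $24$ and initiator 1. Let the lists be $1:()$, $2:(4)$, $3:(2)$ and $4:(3)$. Agent 1 leaves alone in the first round. In the second round $L=\{2,3\}$. Agent 2 answers 4, agent 4 answers 3, and agent 3 closes the cycle. LS, with ties broken by name, does not offer 3 to agent 4 and makes no trade.

## 5 Properties of Share by Levels

**Theorem 3.** *SL is IR and Stable-CC.*

*Proof.* SL is a stack mechanism that always offers all remaining neighbors, so Lemma 4 applies. ∎

**Theorem 4.** *SL is IC.*

*Proof.* Fix an agent $i$ and the reports of the others. Her report does not affect whether she is qualified, so assume that she is and that her level is $\ell$.

Levels $0,\dots,\ell$ do not depend on her report. Until she is pushed, SL uses only these levels and the reports of agents already pushed. So the round in which she is pushed starts with the same departed agents and the same set $L$, whatever she reports. She leaves in this round.

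Let $Q$ be the set of agents who remain at the start of this round when she is truthful. Consider the ordinary housing market on $Q$ in which each agent $j$ ranks the items of $(\{j\}\cup r'_j\cup L)\cap Q$ as reported and puts all other items below them. Under every report of $i$, the round is an initial part of a run of TTC on this market. Agents whom she disqualifies are simply never reached.

Her report changes only her own ranking in this market. No agent can gain in TTC by changing her ranking [Roth, 1982]. Any item that she obtains belongs to a member of $\{i\}\cup r_i\cup L$, and on these items her truthful ranking in the market agrees with $\succ_i$. Hence she cannot gain. ∎

## 6 Optimality Analysis

**Theorem 5.** *On every network $G$ with $n$ agents and depth $d$,*
$$R(\mathrm{SL},G)\le2(d+1)\Bigl(1+\ln\frac{n}{d+1}\Bigr).$$

*Proof.* Generate the preferences by giving every agent an independent exponential cost of mean 1 for every item, with lower costs preferred. Given her menu $M_i$, the expected cost of the item of agent $i$ is $1/|M_i|$. Its expected rank is $(n+1)/(|M_i|+1)\le n/|M_i|$. So $R$ is at most the expected total cost of the allocation.

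The successive offers to an agent only shrink. Condition on all earlier answers and on their costs. By memorylessness, her costs in the current offer $A$ exceed the cost of her previous answer, taken as 0 at her first question, by independent exponentials of mean 1. Her new answer is thus uniform in $A$, and it raises her cost by $1/|A|$ in expectation.

Let $\lambda\ge1$ be the number of remaining members of $L$ at this question. The answer lies in $L$ with probability $\lambda/|A|$. Summing over all questions,
$$R\le\mathbb E\sum\frac1{|A|}=\mathbb E\sum\frac{\mathbf 1[\text{the answer lies in }L]}{\lambda}.$$

Each agent is given as an answer at most twice, once to push her and once to close a cycle. Order the $n_\ell$ agents of level $\ell$ by departure. If the $k$-th from last is given as an answer while she belongs to $L$, then $\lambda\ge k$. Therefore
$$R\le2\sum_{\ell=0}^dH_{n_\ell}\le2\sum_{\ell=0}^d(1+\ln n_\ell),$$
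and concavity of the logarithm gives the claim. ∎

**Theorem 6 (Depth Threshold).** *For each $n$, let $T_n$ be a tree with $n$ agents and depth $d_n$. There are lotteries $\pi_n$ over IC and Stable-CC stack mechanisms with $R^*(\pi_n,T_n)=o(n)$ if and only if $d_n=o(n)$. In that case the single deterministic mechanism SL suffices.*

*Proof.* If $d_n=o(n)$, apply Theorems 3 to 5 and note that $x(1+\ln(1/x))\to0$ as $x\to0$. Otherwise $d_n\ge\delta n$ along a subsequence, for some $\delta>0$. On this subsequence Theorem 1 gives $R^*\ge(\delta^2/720-o(1))n$. ∎

On complete binary trees, SL has average rank $O(\log^2n)$, while Theorem 2 gives $\Omega(n)$ under group IC. For IR and Stable-CC mechanisms, individual and group incentives therefore have very different costs.

## 7 Conclusion

We determined when truthful and stable stack mechanisms can be asymptotically optimal on trees under uniformly random preferences. A simple rule succeeds at sublinear depth. At linear depth no rule succeeds, even one tailored to the shape of the tree. We also showed that group IC, together with IR and Stable-CC, confines about half of all assignments to an agent's own neighborhood.

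The main open question is whether an IC, IR and Stable-CC mechanism outside the stack class can be asymptotically optimal on a line. It also remains to close the gap between $d^2/n$ and $d\log(2n/d)$, and to find the threshold on networks that are not trees.
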